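# A Dichotomy for Consistent Answers of Unions of Conjunctive Queries with Inequalities on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistent query answering under primary keys is well understood for self-join-free conjunctive queries, but for only a few classes of queries with self-joins. One such class consists of the Boolean conjunctive queries over a single binary relation with one key attribute, all of which are tractable. We ask what happens when these queries may also say that two nodes are different. We prove that for every fixed Boolean union of conjunctive queries with inequalities and constants over this schema, the consistent answer is either computable in polynomial time or coNP-complete. The two cases are separated by a decidable matroid condition, and the tractable case includes perfect matching in non-bipartite graphs. For queries that ask for a fixed connected subgraph without constants, we list the tractable cases explicitly.

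## 1. Introduction

A database that violates its primary keys can be repaired by keeping exactly one fact for each key value. Following Arenas, Bertossi and Chomicki [2], a Boolean query $q$ is regarded as certain if it holds in all repairs. The problem of testing this for a fixed $q$ is denoted by $\mathrm{CERTAINTY}(q)$. It belongs to coNP for every first-order query.

Koutris and Wijsen [11] classified the complexity of $\mathrm{CERTAINTY}(q)$ for self-join-free conjunctive queries. With self-joins, classifications are known for path queries [9], rooted tree queries [10] and two-atom queries [15]. Some two-atom queries are solved through bipartite matching [6]. Unions are harder to classify: Fontaine [7] showed that a dichotomy for unions of conjunctive queries over arbitrary schemas would imply the dichotomy for conservative constraint satisfaction.

Afrati, Kolaitis and Vasilakopoulos [1] restricted the schema instead of the query. They took one binary relation whose first attribute is the key, so that a database is a directed graph and a repair chooses one outgoing edge at every non-sink node. They proved that every Boolean conjunctive query is then in PTIME. Their proof rests on preservation under homomorphisms, which collapses each query to a path or to a collection of cycles.

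In this paper, we ask what remains of their theorem when queries may use $\neq$. The collapse no longer occurs, and new problems appear at once. Consider the query "there is a path through three distinct nodes". On a symmetric loopless graph without isolated nodes, its falsifying repairs are exactly the perfect matchings. With four distinct nodes, as we shall see, the problem is coNP-complete.

We classify all Boolean unions of conjunctive queries with inequalities and constants over this schema, with no restriction on self-joins, size or connectivity. We first associate with each query finitely many *rules*, which constrain each component of a repair separately. We then ask which sets of new leaves can be attached to an instance without making a rule unsatisfiable. If these sets can fail to form a matroid, then $\mathrm{CERTAINTY}(q)$ is coNP-complete. If they always form a matroid, then the rules have a rigid form and are solved by matching or by dynamic programming. We do not address first-order rewritability.

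The link between matroids and tractability has precedents in graph packing. Kirkpatrick and Hell [8] classified the problem of partitioning a graph into copies of a fixed graph. Loebl and Poljak [12, 13] tied the tractability of packing by edges and one further graph to the coverable sets forming a matroid. Feder [5] likewise derived hardness from the failure of an exchange axiom. We borrow this idea. The main work here is to prove the converse for repairs, whose components can be arbitrarily large.

## 2. Preliminaries

The schema has one binary relation $R$, whose first attribute is the key. A database is viewed as a finite directed graph, with loops allowed. It is *consistent* if all out-degrees are at most one. A *repair* keeps exactly one outgoing edge of each node that has one.

A *query* is a Boolean union of conjunctive queries that may contain constants and atoms $t\neq t'$. Every variable of a disjunct must occur in one of its $R$-atoms. Isolated nodes therefore do not matter. We allow them, and we assume that databases contain the constants of the query.

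A *copy* of a graph is its image under an injective homomorphism that fixes the constants and sends no other node to a constant. By listing the ways in which its terms can coincide, we turn a query $q$ into a finite set $\mathcal F$ of consistent graphs. A consistent graph satisfies $q$ if and only if it contains a copy of a member of $\mathcal F$; otherwise it is *free*. We let $f\ge2$ bound the number of nodes of the members of $\mathcal F$.

Connectivity means weak connectivity unless stated otherwise. A connected consistent graph either has exactly one cycle or is a *tree*, with all edges directed towards a root. A *child* of $p$ is a node with an edge to $p$. A *branch* at $p$ is the subtree rooted at a child of $p$ that is not on a cycle. The branches of a tree are those at its root. A tree *begins with* a tree $Y$ if it contains a copy of $Y$ with the same root.

We use standard facts about matchings and matroids [16], including the following.

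- A nonempty family closed under subsets is a matroid as soon as augmentation holds for its members $I,I'$ with $|I\setminus I'|=1$ and $|I'\setminus I|=2$.
- If $C,C'$ are circuits, $x\in C\cap C'$ and $y\in C\setminus C'$, then $(C\cup C')\setminus\{x\}$ contains a circuit through $y$.
- If a basis is chosen greedily in decreasing order, then its $i$-th largest element is at least the $i$-th largest element of any independent set.
- The node sets that can be covered by a matching of a graph form a matroid, and membership can be tested in polynomial time.

## 3. Reduction to Local Rules

A disconnected query can relate distant parts of a repair. Our first step removes this interaction.

**Definition 1.** A *rule* $\rho$ consists of a finite set $\mathcal K$ of connected, loopless, consistent graphs, each with an edge, and a finite set of *colours*. A colour is a finite set of trees. The *blank* colour $\emptyset$ is always present.

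- A *configuration* is a loopless consistent graph with a colour on each sink. It is *valid* if it contains no member of $\mathcal K$ and no tree component begins with a member of the colour of its root. A tree is valid if it is valid with the blank colour.
- An *instance* is a loopless graph with a list of colours at each node. The *options* of a node are its out-neighbours and its colours, and every node must have an option. A *selection* picks one option at each node, and thus gives a configuration.
- $\mathrm{SEL}(\rho)$ asks whether an instance is *solvable*, that is, whether it has a valid selection.

Fix a query $q$ and a consistent graph $D$. A *fragment* is one of two kinds of objects, both without constants and with at most $f$ nodes:

- a connected consistent graph, to be added to $D$ as a new component;
- a pair $(p,Y)$, where the tree $Y$ is to be added as a new branch at the node $p$.

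We say that $D$ *stocks* a fragment if it contains $f$ pairwise disjoint copies of it. For $(p,Y)$, the roots of these copies must have an edge to $p$. We say that $D$ *rejects* a fragment if adding $f$ new copies of it makes $q$ true.

**Lemma 1.** *Let $D$ be free, and let $D'$ arise by adding new components and branches without constants. If $D$ stocks every fragment that occurs in the added parts, then $D'$ is free. In particular, a stocked fragment is not rejected.*

*Proof.* Suppose that $D'$ contains a copy of a member of $\mathcal F$. Its nodes outside $D$ split into connected parts. Each part is either a component of the copy, or a tree joined to the rest by an edge from its root to $D$. Move the parts into $D$ one at a time. This is possible because one of the $f$ stocked copies misses the at most $f-1$ other nodes. We obtain a copy in $D$, a contradiction. ∎

A *core* is a free graph $D$ with a set $P$ of nodes such that every fragment of the first kind, and every fragment $(p,Y)$ with $p\in P$, is stocked or rejected. A core defines a rule, in which $\mathcal K$ consists of the rejected loopless graphs. Besides the blank colour, this rule has:

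- the *loop colour*, consisting of the trees that become rejected graphs when a loop is put at the root;
- for each $p\in P$, the colour $\gamma_p=\{Y:(p,Y)\text{ is rejected}\}$.

These are the *rules of $q$*. There are finitely many, and they can be computed. Indeed, a core can be shrunk to a computably bounded size without changing its rule. It suffices to keep the constants, one node $p$ for each colour, the copies witnessing each stocked fragment, and at most $f$ nodes witnessing each rejection.

The next lemma uses the representative families of Monien [14].

**Lemma 2.** *Every free graph $D$ has a set $X$ of nodes, containing the constants and of size bounded in terms of $q$, with the following property. Whenever one copy in $D$ is chosen for each component of some $F\in\mathcal F$, two of these copies share a node of $X$.*

*Proof.* For each component $K$ of each $F$, run the following recursion, starting with $Z=\emptyset$. If some copy of $K$ avoids $Z$, mark one such copy. Then, if $|Z|<f$, recurse on $Z\cup\{v\}$ for each node $v$ of that copy. If a set $N$ of at most $f$ nodes is avoided by some copy of $K$, then it is avoided by a marked copy, as one sees by following calls with $Z\subseteq N$.

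Let $X$ consist of the constants and the nodes of the marked copies. Suppose that the chosen copies are pairwise disjoint on $X$. Replace each in turn by a marked copy that avoids the nodes of the others in $X$. The result is a copy of $F$ in $D$, a contradiction. ∎

**Theorem 1.** *For every query $q$, the following statements hold.*

- *For each rule $\rho$ of $q$, the problem $\mathrm{SEL}(\rho)$ reduces in polynomial time to the complement of $\mathrm{CERTAINTY}(q)$.*
- *If $\mathrm{SEL}(\rho)$ is in PTIME for all rules $\rho$ of $q$, then so is $\mathrm{CERTAINTY}(q)$.*

*Proof.* For the first statement, fix a core $D$ for $\rho$ and take an instance $H$. Changing a choice to the blank colour preserves validity, so we turn each node that has this option into a sink. At the other nodes, replace the loop colour by a loop, and each further colour $\gamma_p$ by an edge to $p$. Let $G$ consist of $D$ and $t$ copies of the resulting graph, where $t$ exceeds $f$ times the number of rejected fragments.

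A valid selection of $H$, used in every copy, gives a free repair by Lemma 1. If $H$ is not solvable, then in any repair each copy exhibits a rejected fragment. Some rejected fragment thus occurs in $f$ copies, and $q$ holds.

For the second statement, suppose that the input $G$ has a free repair $J$. We show that boundedly many nodes and a bounded amount of further information determine a solvable instance, all of whose valid selections yield free repairs. The algorithm tries all values of this information. For each, it finds a valid selection, if there is one, by deleting options one at a time. It then tests whether the result is a free repair.

*The information.* Go through all fragments of the first kind and all $(p,Y)$ with $p$ in $J$. Add $f$ fresh copies of each, whenever this keeps the graph free. The result is a core $D$ with $P=V(J)$, in which every fragment that is not rejected has received fresh copies.

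Take $X$ from Lemma 2. We may replace $X$ by $X\cap V(J)$. Indeed, copies with at most $f$ nodes in total can be made disjoint outside $J$ by moving their parts to different fresh copies.

The graph $D-X$ contains no rejected graph $K$. Otherwise, take a member of $\mathcal F$ in $D$ plus $f$ new copies of $K$, and move those of its components that lie in the new copies to the copy of $K$ in $D-X$. This contradicts the choice of $X$.

Call a child of $p$ in $J$ *ordinary* if it is the root of a branch that avoids $X$ and begins with no member of $\gamma_p$. The number of other children of $p$ is bounded. At most one is on a cycle, and at most $|X|$ have branches meeting $X$. Fewer than $f$ of the remaining branches begin with a given $Y\in\gamma_p$, since $(p,Y)$ is not stocked.

Let $J^-$ be $J$ without the edges leaving ordinary children. This graph has bounded degree. Let $W$ be the set of nodes at undirected distance at most $f$ from $X$ in $J^-$, and call a node *fixed* if its distance is at most $2f$. No fixed node lies in the branch of an ordinary child. Hence the edges of $J$ leaving fixed nodes belong to $J^-$. Also, every non-fixed child of a node of $W$ is ordinary.

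The information consists of the rule of $D$, the sets $X$ and $W$, the fixed nodes with their edges in $J$, and the colours $\gamma_p$ for $p\in W$.

*The instance.* Modify $G$ as follows.

1. At each fixed node, keep only its edge in $J$, if any.
2. Replace each edge from a non-fixed node to $p\in W$ by the option $\gamma_p$. We call these edges *coloured*.
3. At each $p\in W\setminus X$, attach the fresh branches that $D$ has at $p$.
4. Delete $X$, replace loops by the loop colour, and give the blank colour to nodes without options.

The choices of $J$ give a valid selection. With its loops restored, this selection is a subgraph of $D-X$, and the trees that use a coloured edge are branches of ordinary children.

*Correctness.* Any valid selection determines a repair $J'$ of $G$. Let $K$ be a copy in $J'$ of a component of a member of $\mathcal F$. We find a copy in $D$ that has the same nodes in $X$. By the choice of $X$, this shows that $J'$ is free.

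A directed path starting in $W$ stays among fixed nodes for $f$ steps. Thus no coloured edge of $K$ can be reached from $W$ within $K$. Each coloured edge $(y,p)$ of $K$ therefore attaches a branch of $K$ that avoids $W$. This branch is not in $\gamma_p$, because the selection is valid. Replace all such branches by distinct fresh copies from $D$, and call the result $K'$.

If $K'$ avoids $X$, then it lies in the valid selection, with loops restored. So it is not rejected, and $D$ has a fresh copy of it. Suppose instead that $K'$ meets $X$. The part of $K$ that was not replaced is connected and has at most $f$ nodes. Every uncoloured edge of $J'$ with an end in $W$ belongs to $J^-$. By induction on the distance from $X$, this part lies in $J^-$. Hence $K'\subseteq D$. ∎

## 4. Hardness

From now on, we work with a fixed rule $\rho$. An *item* is a pair $(p,Y)$ of a node and a tree, and items may be repeated. To add it to an instance, we attach a fresh copy of $Y$ as a branch at $p$, giving each new node its edge as its only option. A *leaf item* is one whose tree has a single node. A set of items is *feasible* if the instance is solvable after they are added.

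**Definition 2.** A *switch* is an instance with three leaf items $a,b,b'$ such that $\{a\}$ and $\{b,b'\}$ are feasible, while $\{a,b\}$ and $\{a,b'\}$ are not.

**Theorem 2.** *If $\rho$ has a switch, then $\mathrm{SEL}(\rho)$ is NP-complete.*

*Proof.* Satisfiability is NP-complete when each variable occurs at most three times [17]. After removing pure literals and renaming, we may assume that each variable occurs once negatively and at most twice positively, in different clauses.

Take a copy of the switch for each variable. Associate its negative occurrence with $a$ and its positive occurrences with $b$ and $b'$. For each clause, add a node with edges to the attachment nodes of the items associated with its literals. The instance is solvable exactly when each clause can choose a literal so that no two chosen literals are opposite. ∎

In the absence of switches, the exchange property extends from leaves to larger trees. Call a tree $Y$ *contested* if, in some valid configuration, an item $(p,Y)$ and a leaf item can each be added, but not both.

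**Lemma 3.** *Suppose that $\rho$ has no switch. For any solvable instance and any finite set of items that are leaves or have contested trees, the feasible subsets form a matroid.*

*Proof.* Each contested item $(p,Y)$ can be simulated by a leaf item. Add a private copy of a configuration in which $(p',Y)$ conflicts with a leaf item $a$. Add $Y$ permanently, with the options $p$ and $p'$ at its root. Then $Y$ is forced to $p$ exactly when $a$ is added.

For leaf items, suppose that augmentation fails for feasible sets $I,I'$ with $|I\setminus I'|=1$ and $|I'\setminus I|=2$. Adding $I\cap I'$ permanently gives a switch. ∎

## 5. The Structure of Rules without Switches

For $\ell\ge2$, an *$\ell$-component* is a connected configuration whose cycle has length $\ell$. It is *bare* if it is just that cycle. The length $\ell$ is *open* if all $\ell$-components are valid. A colour *accepts* a tree if the tree is valid with this colour at its root.

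**Definition 3.** A rule is *tame* if it has one of the following two types.

*Type I.* All trees are valid. Each colour accepts all trees, only the one-node tree, or no tree. If $\ell$ is not open, then every valid $\ell$-component is bare.

*Type II.* The valid trees are partitioned into nonempty *levels* $0,\dots,m$. There are integers $r(0),\dots,r(m)\ge0$ and monotone maps $\varphi$ and $u\mapsto u^+$ on $\{-1,\dots,m\}$, with $\varphi(-1)=-1$ and $e:=(-1)^+\ge0$. With $c:=r(e)$, the following conditions hold.

- **(T1)** Each colour accepts exactly the trees up to some level, called its *value* ($-1$ if it accepts none). A tree has level at most $w$ if and only if its branches have level at most $\varphi(w)$, except for at most $r(w)$ branches of level at most $\varphi(w)^+$.
- **(T2)** We have $\varphi(u^+)=\varphi(u)$ for all $u$. For $u\ge0$, either $u^+=u$, or $u^+=u+1$ and $r(u^+)=r(u)+1$.
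- **(T3)** If $\ell$ is not open, then an $\ell$-component is valid if and only if all its in-degrees are at most $c$. For $\ell=2$, this condition may instead hold with the two cycle edges not counted. In that case we say that the rule *allows pairs*.
- **(T4)** If the rule allows pairs, then $e^+=e$, and a tree with $c+1$ branches of level $e$ has level at most $w$ for every level $w>e$.

Since $\varphi(e)=-1$, the trees of level at most $e$ are those with all in-degrees at most $c$.

For example, forbid two distinct nodes from having the same grandparent. There are three levels: the one-node tree, the other paths, and the remaining valid trees. On these levels, $\varphi$ takes the values $-1,-1,0$ and $r$ takes the values $0,1,1$. Moreover, $(-1)^+=0^+=1$.

**Theorem 3.** *Every rule without a switch is tame.*

We prove this in a series of lemmas, all of which assume that $\rho$ has no switch. An item is *unlimited* in a valid configuration if any number of copies of it can be added.

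**Lemma 4.** *An uncontested item that can be added is unlimited. An item that is unlimited in $\Gamma$ remains so in every valid configuration obtained by adding items at nodes of $\Gamma$.*

*Proof.* A valid extension can be built one leaf at a time. By definition, no step prevents an uncontested item from being added. This proves the first statement, and the second for uncontested items.

For a contested unlimited item, first remove the uncontested added items. Augment the remaining added items from a large set of copies of the unlimited item, using Lemma 3. Then put the uncontested items back. ∎

A *slot* is a colour, or a pair $(\Gamma,p)$ of a valid configuration and one of its nodes. The latter *accepts* $Y$ if $(p,Y)$ can be added. To give a node *access* to a slot, we add the colour to its list, or we add a private copy of $\Gamma$ and an edge to $p$.

For valid trees, write $Y\preceq Y'$ if every slot that accepts $Y'$ accepts $Y$. Deleting a branch, or replacing it by a $\preceq$-smaller tree, preserves validity.

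**Lemma 5.** *The preorder $\preceq$ is total and has finitely many classes.*

*Proof.* Let $f$ bound the sizes of the graphs in the rule. Whether a slot accepts a valid tree depends only on the trees of at most $f$ nodes with which it begins. This gives finiteness.

For totality, we use induction on height. Suppose that a slot $s$ accepts $Y$ but not $Y'$, that a slot $s'$ does the opposite, and that all branches of $Y$ and $Y'$ are comparable. Give a node $y$ access to both slots, and regard all these branches as items at $y$. Let $Z$ be a largest uncontested one. Let $E$ consist of the items strictly above $Z$, or of all items if there is no $Z$. By Lemma 3, $E$ has a greedy basis $B$.

One of the two slots accepts the tree whose branches are $B$. We can choose this slot so that it also accepts the tree with the single branch $Z$. If $B\ne\emptyset$, this is automatic. If $B=\emptyset$, choose the slot accepting the tree from which $Z$ came.

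By Lemma 4, this slot accepts the tree whose branches are $B$ and arbitrarily many copies of $Z$. Both $Y$ and $Y'$ arise from that tree by deleting branches and replacing branches by smaller ones. So the slot accepts both, a contradiction. ∎

Number the classes $0,\dots,m$ in increasing order; these are the levels. The one-node tree has level $0$. The *value* of a slot is the largest level it accepts, or $-1$. Every level is the value of some slot.

A slot $(\Gamma,p)$ has two *parameters* $(u,r)$. Here $u$ is the largest level that is unlimited at $p$, or $-1$, and $r$ is the largest number of trees of level above $u$ that can be added together at $p$. This number is finite, since otherwise level $u+1$ would be unlimited. By Lemma 4, a family of trees can be added at $p$ exactly when its members above level $u$ can, and any such member that can be added is contested.

For a level $w$, place a single node in a slot of value $w$, and let $(\varphi(w),r(w))$ be the parameters at that node. They depend only on $w$, and $\varphi$ is monotone. Put $\varphi(-1)=-1$.

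A *$(u,v)$-gate*, where $u<v$, is a slot $(\Gamma,p)$ of value $v$ together with a *blocker*. The blocker is a leaf item or a contested item that can be added to $\Gamma$ and lowers the value to $u$. We call $u$ the *bottom* and $v$ the *top* of the gate.

We also need a way to raise the level of a branch with one leaf. Take a tree of level $t$ with the fewest nodes. A *$t$-probe* at $y$ is made by attaching this tree at $y$ with one leaf missing, and letting a leaf item restore that leaf. For $t=0$, it is simply a leaf item at $y$. Without the item, the branch has level below $t$ or is absent.

**Lemma 6.** *The following statements hold.*

1. *If there is a $(u,v)$-gate and $\max(u,0)\le t<v$, then $\varphi(t)=\varphi(v)$ and $r(v)\le r(t)+1$.*
2. *All gates with bottom $u$ have the same top, which we denote by $u^+$.*
3. *If a slot $(\Gamma,p)$ has parameters $(u,r)$ with $r>0$, then there is a gate with bottom $u$. A family of trees can be added at $p$ if and only if its members have level at most $u$, except for at most $r$ members of level at most $u^+$.*

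*Proof.* (1) Give a node $y$ access to the gate and to a slot of value $t$. The tree at $y$ may have level up to $t$ if the blocker is present, and up to $v$ otherwise. By Lemma 3, the blocker can be added to any feasible set of items after dropping at most one of them.

If $\varphi(t)<\varphi(v)$, then $r(t)+2$ probes of level $\varphi(t)+1$ at $y$ are feasible together, but at most $r(t)$ of them are feasible with the blocker. Hence $\varphi(t)=\varphi(v)$. The same argument with $r(v)$ branches of level $\varphi(v)+1$ gives $r(v)\le r(t)+1$.

(2) Suppose that there are a $(u,v)$-gate and a $(u,v')$-gate with $v<v'$, and let $b$ and $b'$ be their blockers. Give $y$ access to both. By (1), $\varphi$ is constant on the levels from $\max(u,0)$ to $v'$. Take trees of levels $v$ and $v'$. Let $I$ and $I'$ be their branches above level $\varphi(v)$, regarded as items at $y$.

The set $I'$ is feasible and $I'\cup\{b'\}$ is not, so some circuit contains $b'$ but not $b$. The set $I\cup\{b'\}$ is feasible and $I\cup\{b,b'\}$ is not, so some circuit contains $b$. By circuit elimination, some circuit contains $b$ but not $b'$. This is impossible: when $b'$ is absent, $y$ can use the second gate, and $b$ has no effect.

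(3) Let $Z$ have level $u+1$, so that $r$ copies of $Z$ can be added at $p$. Suppose that any $r-1$ trees above level $u$ have been validly added there. By augmentation, one more copy of $Z$ can be added, and it lowers the value at $p$ to $u$. We thus have a gate with bottom $u$, whose value is $u^+$.

Consequently, $r$ copies of $Z$ can be raised to level $u^+$ one at a time. Conversely, any tree above level $u$ that can be added extends by augmentation to a family of $r$ such trees. It therefore has level at most $u^+$. ∎

By part (3), the pair $(\varphi(w),r(w))$ determines $w$. In part (1) we therefore have $r(v)=r(t)+1$, and there is at most one such $t$. So a gate with bottom $u\ge0$ has top $u+1$, and a gate with bottom $-1$ has top $0$ or $1$.

Complete the definition of $u^+$ as follows. If no gate has bottom $-1$, put $(-1)^+=0$. If $(-1)^+=1$, put $0^+=1$, which agrees with any gate of bottom $0$. In the remaining cases, put $u^+=u$. The resulting map is monotone, and we have proved (T1) and (T2), except for the equality $\varphi(e)=-1$.

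Call a level $w$ *universal* if $\varphi(w)\ge w$. By induction on height, every tree then has level at most $w$. Since $\varphi(e)=\varphi(0)$, the missing equality holds unless level $0$ is universal.

We turn to cycles. Let $\Theta_\ell$ consist of a path $z_1\to\dots\to z_{\ell-1}$ and two nodes $y,y'$, each with an edge from $z_{\ell-1}$ and an edge to $z_1$. In a selection of $\Theta_\ell$, one of $y,y'$ lies on an $\ell$-cycle, and the other is the root of a branch at $z_1$.

**Lemma 7.** *Let $\ell$ be a length that is not open. The slot at any cycle node of a valid $\ell$-component has first parameter $-1$.*

*Proof.* It suffices to consider the bare cycle, where all nodes have the same first parameter $u$. Suppose that $u\ge0$. If $u$ were universal, Lemma 4 would make $\ell$ open. Hence $\varphi(u)<u$.

Let $k=r(u^+)$. Put $2k+2$ probes of level $\varphi(u)+1$ at each of $y$ and $y'$ in $\Theta_\ell$. All the probes at one of these nodes are feasible together. Indeed, if that node is put on the cycle, then every branch at a cycle node has level at most $u$.

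In any valid selection, the tree at the other node has level at most $u^+$. Since $\varphi(u^+)=\varphi(u)$, it carries at most $k$ completed probes. Now augment $k+1$ probes at $y$ from the $2k+2$ probes at $y'$. We get a feasible set with $k+1$ probes on each side, a contradiction. ∎

By Lemmas 6 and 7, all branches of such a component have level at most $e$. Subject to this, validity depends only on the number of branches at each cycle node.

A *unit* is a gate with bottom $-1$ whose blocker is a leaf item. If some tree is contested, then a unit exists. To see this, take a configuration witnessing the contest and build the tree one node at a time. The first step that fails in the presence of the conflicting leaf gives a unit. Moreover, any gate yields a contested tree: either its blocker, or a tree whose level is its top. So if there is no unit, then there are no gates, and all second parameters are $0$.

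**Lemma 8.** *If there is no unit, then $\rho$ is tame.*

*Proof.* By Lemma 7, for a length that is not open, at most the bare cycle is valid. If level $0$ is universal, the rule has Type I. Otherwise $\varphi(0)=-1$, level $0$ contains only the one-node tree, and $e=c=0$. The map $\varphi$ is strictly increasing on levels, since it determines them. This gives (T4).

Condition (T3) also holds, unless the bare $\ell$-cycle is valid for some $\ell\ge3$ that is not open. In that case a single edge is a valid tree, so level $1$ exists. If it is universal, the rule has Type I.

Otherwise $\varphi(1)=0$, and the trees of level at most $1$ are those of height at most $1$. Give $y$ and $y'$ in $\Theta_\ell$ access to slots of value $1$. Either node can receive any number of leaves while the other lies on a bare cycle. If both receive a leaf, then no cycle can be used, and $z_1$ has depth at least $2$ in a tree placed in one of these slots. We obtain a switch, a contradiction. ∎

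**Lemma 9.** *If there is a unit, then $\rho$ has Type II.*

*Proof.* Suppose first that level $0$ is universal. Then every slot accepts all trees or none. A blocked unit has a node $p$ at which no leaf can be added, and the component of $p$ must contain a cycle. Give a node of that cycle access to a new unit. The new blocker and two leaves at $p$ form a switch.

Hence level $0$ is not universal, and (T1) and (T2) hold. Units accept exactly the trees with in-degrees at most $c$.

To prove (T3), fix a length $\ell$ that is not open. In Steps 1–3, every node of a valid selection that is not on the selected cycle has at most $c$ children, because it lies in a tree of level at most $e$. Here we disregard the nodes inside the units.

*Step 1: an $\ell$-component with in-degrees at most $c$ is valid.* We may assume that $c\ge1$. It suffices to treat the cycle $v_1\to\dots\to v_\ell\to v_1$ with $c-1$ leaves at each node. Suppose that it is invalid. Give $v_1$ and $v_2$ access to units, with blockers $a$ and $b'$, and let $b$ be a leaf at $v_2$.

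The set $\{a\}$ is feasible, by sending $v_2$ to its unit. The set $\{b,b'\}$ is feasible, by sending $v_1$ to its unit. The set $\{a,b'\}$ forces the cycle. So does $\{a,b\}$, since it gives $v_2$ more than $c$ children. This is a switch, and Step 1 follows.

If the bare cycle is invalid, (T3) now holds for $\ell$. Otherwise, let $k$ be the largest number of branches that one of its nodes can carry. If $k<c$, we are again done. So assume that $k\ge c$.

*Step 2: we have $\ell=2$, and if one cycle node has $k$ branches, then the largest possible number at the other is $c$.* Take two $\ell$-cycles sharing only a node $z$. Give their other nodes access to units, and attach $k$ leaves to $z$. Let $y,y'$ be the predecessors of $z$, and let $a,a'$ be their blockers.

The item $a$ gives $z$ at least $k+1$ children. So $z$ must lie on a cycle, and that cycle must pass through $y$. Likewise, $a'$ forces the other cycle. Thus $\{a,a'\}$ is a circuit. For every set $I$ of other leaf items, $I\cup\{a\}$ is therefore feasible exactly when $I\cup\{a'\}$ is.

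With $a'$, the largest feasible number of leaves at $y$ is $c$, so the same holds with $a$. If $\ell\ge3$, add to these $c$ leaves the blocker of the predecessor of $y$. The result is feasible with $a$. It is infeasible with $a'$, since $y$ is then off the cycle and has $c+1$ children. Hence $\ell=2$.

*Step 3: $k=c$.* Suppose that $k>c$. Take a path $x,y,z,y',x'$ with edges in both directions. Attach $k$ leaves to $z$ and $c$ leaves to each of $y,y'$. Give $x$ and $x'$ access to units. Let $a$ be a leaf at $y'$, let $b$ be a leaf at $y$, and let $b'$ be the blocker of $x$.

The node $z$ must form a cycle with $y$ or $y'$. By Step 2, $a$ excludes $y'$ as its partner, and each of $b,b'$ excludes $y$. On the other hand, $\{b,b'\}$ is feasible, using the cycles on $x,y$ and on $z,y'$ and the unit of $x'$. By symmetry, $\{a\}$ is feasible. This is a switch.

Thus $k=c$, the rule allows pairs, and (T3) is proved.

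*Step 4: (T4) holds.* Assume that the rule allows pairs. Let $y$ have $c$ branches of level $e$, and let $z$ be the root of a tree of level $e$. Join $y$ and $z$ in both directions, and give $z$ access to a unit with blocker $a$. The cycle on $y,z$ is valid, but becomes invalid if a leaf is added at $y$.

Suppose that $e<m$ and that a tree with $c+1$ branches of level $e$ does not have level at most $e+1$. Then $\varphi(e+1)\ge0$, since otherwise $r(e+1)>c$. Give $y$ access to a slot of value $e+1$. Any number of leaves at $y$ is feasible without $a$, and none is feasible with $a$. This is a switch.

Finally, suppose that $e^+\ne e$, so that there is an $(e,e+1)$-gate, with blocker $b$. Give $y$ access to this gate instead, and let $d$ be a leaf at $y$. We have $\varphi(e+1)=-1$ and $r(e+1)=c+1$. Hence $\{d\}$ and $\{a,b\}$ are feasible, while $\{d,a\}$ and $\{d,b\}$ are not. This contradicts Lemma 3. ∎

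Lemmas 8 and 9 complete the proof of Theorem 3.

## 6. Polynomial-Time Computability

Let $\rho$ be tame, and let $f$ bound the sizes of its graphs. If all trees are valid, then all lengths above $f$ are open. If some tree is invalid, then no length is open.

Call a node of an instance *safe* if it can reach a cycle of open length, or a node with a colour that accepts all trees. The following lemma adapts the treatment of cycle queries in [1].

**Lemma 10.** *The safe nodes can be found in polynomial time, and deleting them does not affect solvability.*

*Proof.* In each strongly connected component, cycles of length at most $f$ can be enumerated. To detect a longer cycle, try every path on $f+1$ nodes and search for a return path that avoids its inner nodes.

Choose one cycle of open length in each strongly connected component that has one. Let every other node with a colour accepting all trees take that colour. Send the remaining safe nodes along shortest paths to these nodes. This is a valid selection on the safe nodes. No edge leads from an unsafe node to a safe one, so the instance is solvable exactly when its unsafe part is. ∎

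In the next two lemmas, the instance has no safe nodes. The first uses the fact that a bound on cycle lengths gives small directed separators (see [3]).

**Lemma 11.** *For Type I, solvability can be tested in polynomial time.*

*Proof.* All cycles have length at most $f$. We must cover the nodes by disjoint cycles of permitted lengths, except that a node may be left out if one of its colours accepts the one-node tree.

Compute a depth-first forest, and let $T_v$ be the set of descendants of $v$, including $v$. Every cycle lies in $T_v$, where $v$ is its first discovered node. Define a recursion on pairs $(v,N)$, where $N\subseteq T_v$ is the set of nodes already covered. If $v\notin N$, try leaving $v$ out, when this is allowed, and try each permitted cycle through $v$ in $T_v\setminus N$. Then treat the subtrees of the forest below $v$ independently.

It remains to bound $N$. An earlier cycle that meets $T_v$ contains a proper ancestor of $v$. Follow it from $T_v$ to the first such ancestor $u$. This gives a path from $v$ to $u$ avoiding the other proper ancestors, which forms a cycle with the forest path from $u$ to $v$. So $u$ is one of the $f$ nearest proper ancestors of $v$. The earlier cycles are disjoint, hence $|N|\le f^2$. There are thus only polynomially many different calls. ∎

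For Type II, let $\lambda(y)$ be the largest number $\varphi^j(w)$ such that a walk of length $j$ leads from $y$ to a node with a colour of value $w$. If there is no such walk, let $\lambda(y)=-1$. These numbers are computable by iteration and have the following properties.

- We have $\lambda(y)\ge\varphi(\lambda(p))$ for every edge $(y,p)$.
- If $\lambda(y)\ge0$, then $y$ has a *default* option: a colour of value $\lambda(y)$, or an out-neighbour $p$ with $\varphi(\lambda(p))=\lambda(y)$.
- No level up to $\lambda(y)$ is universal, since no node is safe.

Give each node $p$ a supply of $r(\lambda(p)^+)$ *seats*. Call $y$ *needy* if $\lambda(y)^+>\lambda(y)$. Form an undirected graph $M$ on the nodes and seats, with the following edges.

- A needy $y$ is joined to the seats of each out-neighbour $p$ with $\varphi(\lambda(p))^+>\lambda(y)$. By (T2) and monotonicity, this inequality implies $\varphi(\lambda(p))^+=\lambda(y)^+$.
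- A needy $y$ with $\lambda(y)\ge0$ is joined to its own seats.
- If the rule allows pairs, then $y$ and $z$ are joined whenever they form a $2$-cycle and $\lambda(y)^+=\lambda(z)^+=e$.

Two nodes matched to each other are called *partners*.

**Lemma 12.** *For Type II, the instance is solvable if and only if some matching of $M$ covers all needy nodes.*

*Proof.* Suppose that such a matching is given. A node $y$ matched to a partner $p$, or to a seat of an out-neighbour $p$, selects $p$ and gets the label $\kappa(y)=\lambda(y)^+$. Every other node has $\lambda(y)\ge0$. It selects a default option and gets the label $\kappa(y)=\lambda(y)$. In both cases, $\varphi(\kappa(y))=\varphi(\lambda(y))$.

The children that select $p$ by default have label $\varphi(\kappa(p))$. Those that occupy its seats have label $\varphi(\kappa(p))^+$, and there are at most $r(\kappa(p))$ of them. Indeed, if $\kappa(p)\neq\lambda(p)^+$, then $p$ occupies one of its own $r(\lambda(p))+1$ seats. By (T1) and induction, the tree at each node off the cycles has level at most its label. All tree components are therefore valid.

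Consider a selected edge $(y,p)$, and put $u=\varphi(\lambda(p))$. If $u\ge0$, then $\kappa(y)\in\{u,u^+\}$, so $\varphi(\lambda(y))=\varphi(u)<u$. If $u=-1$, then $\kappa(y)=e$ and $\varphi(\lambda(y))=-1$. Only the second case can occur on a cycle. Thus every cycle node has label $e$ and, apart from a partner, has at most $c$ children, all with label $e$. Its component is valid by (T3).

Conversely, take a valid selection. Let $\mu(y)=e$ if $y$ is on a cycle, and otherwise let $\mu(y)$ be the level of the tree at $y$. Roots satisfy $\mu(y)\le\lambda(y)$, and cycle nodes satisfy $\mu(y)\le\lambda(y)^+$. Proceeding outwards from them, and using (T1)–(T3), we get
$$\mu(y)\le\varphi(\lambda(p))^+\le\lambda(y)^+$$
for every selected edge $(y,p)$.

Match the two nodes of each selected $2$-cycle that is an edge of $M$. Call a node $y$ *dependent* if it has no partner and $\mu(y)>\lambda(y)$. By the displayed inequality, a dependent node is needy and is joined to all seats of the node it selects.

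Let $Y_p$ be a tree with one branch of level $\mu(y)$ for each dependent child $y$ of $p$. We claim that $Y_p$ has level at most $\max(\mu(p),\lambda(p))$. This is clear if $p$ is off the cycles, or if it is on a cycle and has at most $c$ dependent children. Otherwise, the rule allows pairs, and $p$ lies on a $2$-cycle whose other node $y$ is dependent. Then $\lambda(y)<e$, so $\lambda(y)^+=e$ by (T4). Since $y$ and $p$ are not partners, we have $\lambda(p)>e$, and the claim follows from (T4).

All branches of $Y_p$ have level above $\varphi(\lambda(p))$. Hence $p$ has at most $r(\lambda(p)^+)$ dependent children, and we match them to its seats. If $p$ is needy, but neither dependent nor a partner, then $0\le\mu(p)\le\lambda(p)$. It then has at most $r(\lambda(p))$ dependent children, which leaves a seat for $p$ itself. ∎

**Theorem 4.** *If $\rho$ is tame, then $\mathrm{SEL}(\rho)$ is in PTIME and $\rho$ has no switch. Moreover, it is decidable whether a given rule is tame.*

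*Proof.* The polynomial-time algorithm is given by Lemmas 10–12.

Leaves at safe nodes do not affect solvability. For Type I, a leaf at an unsafe node is never feasible. For Type II, adding leaves does not change $\lambda$ on the old nodes. Form $M$ with all the leaves under consideration added, and note that these leaves are joined only to seats. A set of them is feasible exactly when a matching covers its needy members together with the old needy nodes. Since coverable sets form a matroid, there is no switch.

By Theorem 3, every rule therefore either has a switch or is tame, but not both. We search in parallel for a switch and for a witness of tameness, that is, for Type I or for finite tables $m,\varphi,r,{}^+$ and values of the colours.

Each proposed witness can be checked. Given the tables, the recursion in (T1) defines the levels in monadic second-order logic. The lengths above $f$ are either all open or all not open. Definition 3 thus reduces to finitely many questions about the satisfiability of monadic second-order sentences on finite consistent graphs. These graphs form a definable class of treewidth at most two, so the questions are decidable [4]. ∎

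We next make the boundary explicit for subgraph queries. Let $F$ be a connected consistent graph with at least one edge and no constants, and let $q_F$ assert that there is a copy of $F$. The complement of $\mathrm{CERTAINTY}(q_F)$ is directly equivalent to the selection problem for the rule that forbids $F$, with loops represented by the loop colour.

**Theorem 5.** *For such an $F$, the problem $\mathrm{CERTAINTY}(q_F)$ is in PTIME if $F$ is one of the following graphs, and it is coNP-complete otherwise:*

- *a star, in which $k\ge1$ leaves point to a centre;*
- *a star with one more edge, from the centre to a new node;*
- *a cycle, possibly with one leaf attached;*
- *a path leading into a loop.*

*Proof.* The listed graphs give tame rules, with $e=0$ and $u^+=u$ for $u\ge0$ in Type II.

- For the star, take $m=0$, $\varphi(0)=-1$ and $r(0)=k-1$.
- For the extended star, add a level with $\varphi(1)=0$ and $r(1)=0$. This rule allows pairs.
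- A cycle with at most one leaf gives Type I.
- For a path of $d$ edges into a loop, the level of a tree is its height, capped at $d$. Here $r\equiv0$, $\varphi(w)=w-1$ for $w<d$, $\varphi(d)=d$, and all lengths are open.

For every other $F$ we give a switch. Suppose first that $F$ has leaves at two different nodes $p,p'$, where the in-degree of $p'$ is at least that of $p$. Delete one leaf at each. Let $a$ be a leaf at $p$, and let $b,b'$ be leaves at $p'$. Adding $a$ alone gives too few nodes, and adding $a$ with $b$ or $b'$ restores $F$. Adding $b$ and $b'$ gives a graph of the same size as $F$, but with a larger sum of squared in-degrees. This is a switch.

In the remaining cases, all $k\ge1$ leaves of $F$ point to one node $p$, at distance $j$ from the root or the cycle.

- *$F$ is a tree and $j\ge2$.* Attach $k-1$ leaves to each of $y,y'$ in $\Theta_j$. Only the node on the cycle can receive more leaves.
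- *The cycle has length $\ell\ge2$, and $k\ge2$.* Attach to each of $y,y'$ in $\Theta_\ell$ a path of $j$ edges, with $k-1$ leaves at its first node. That first node can receive more leaves only on the side that is off the cycle.
- *The cycle has length $\ell\ge2$, with $k=1$ and $j\ge1$.* Attach paths of $j-1$ edges instead. The first node of such a path can receive leaves only on the side that is on the cycle.

In these three cases, either side can be chosen to receive any number of leaves, but not both sides. This gives a switch.

Finally, let $F$ have a loop and $k\ge2$. Delete two leaves at $p$. Add a node $p'$ with $k-1$ leaves, an edge to $p$, and an edge to the successor of $p$; if $j=0$, use a loop at $p'$ for the latter. A leaf at $p$ forces $p'$ to take the second edge, whereas leaves at $p'$ force it to take the first. One leaf at $p$ and two at $p'$ form a switch. ∎

Theorems 1–4 together give our main result.

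**Theorem 6.** *Let $q$ be a Boolean union of conjunctive queries, possibly with inequalities and constants, over a single binary relation whose first attribute is the key. Exactly one of the following statements holds.*

- *Some rule of $q$ has a switch, and $\mathrm{CERTAINTY}(q)$ is coNP-complete.*
- *All rules of $q$ are tame, and $\mathrm{CERTAINTY}(q)$ is in PTIME.*

*Which of the two holds is decidable from $q$.*
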